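\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\EP}{\hfill$\square$\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Secret Sharing with Many Release Times:\\ Multiplicative and Additive Bounds on the Share-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a timed-release secret sharing scheme (TR-SS), broadcast time-signals enlarge, step by step, the family of coalitions that can recover a secret. Watanabe and Shikata showed that one such step costs nothing in share-size for threshold structures, and they expected the same for all access structures. We study $n$ participants and $\tau\le 2^n-2$ steps.
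First, we give chains of $\tau+1$ ideal access structures that force a share of $\tau+1-\varepsilon$ times the secret-size, however long the time-signals are. This factor is tight.
Our main result is that, in the worst case for linear schemes, time only adds to the share-size, provided that coalitions are released roughly in order of size. Let the first and the last access structure be arbitrary. Among the coalitions released in between, suppose that none waits longer than one that is smaller by more than $w=o(n)$ members. Then, over a prime field of $n+1$ bits, the worst-case share-size of linear TR-SS for a one-element secret is $(\tau+2^{n/2})2^{\pm o(n)}$, and time-signals of one element suffice. Thus $2^{n/2}$ such release times leave the optimal exponent of linear secret sharing unchanged. If $\tau\ge 2^{n/2}$ and the access structures are distinct and nonempty, no scheme, linear or not, is better by more than a factor $2^{o(n)}$. The construction rests on a commutator identity for differential operators.
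\end{abstract}

\section{Introduction}
A secret sharing scheme \cite{Sha79,Bla79} fixes which coalitions can recover a secret. A timed-release scheme also fixes when each of them can do so. In the hybrid scheme of Watanabe and Shikata \cite{WS14}, any $k_2$ participants can act at once, and any $k_1$ can act after a time-server has broadcast a signal. The shares are no larger than the secret. Their paper ends with the expectation that timed release is equally free for every access structure.

The general form of this question concerns a chain $\Gamma_0\subseteq\Gamma_1\subseteq\dots\subseteq\Gamma_\tau$, where $\Gamma_t$ is the access structure in force after $t$ signals. We call such a chain a \textit{schedule}. Running one scheme for each $\Gamma_t$ multiplies the share-size by $\tau+1$. We ask when this factor can be avoided.

\medskip\noindent
\textbf{Timed-Release Security and Share-Size.}
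Timed release goes back to May \cite{May93} and to Rivest, Shamir and Wagner \cite{RSW96}. Its information-theoretic form is due to Watanabe, Seito and Shikata \cite{WSS12}. Access structures controlled by broadcasts appear in \cite{BCDV96}. Miller and Chou \cite{MC26} treat growing access structures in a model with correlated sources, where the quantity of interest is the rate of the secret chosen at each step.

Without time, the best general lower bound on the share-size that we know of in the literature is linear in $n$ \cite{Wil26}, improving on \cite{Csi97}. For linear schemes the worst case is settled. Nir \cite{Nir26} realizes every access structure with $O(2^{n/2})$ field elements per share, which matches the counting bound (see \cite{BGW99}) in the exponent. For a schedule this gives $O((\tau+1)2^{n/2})$.

Better bounds are known for slices, that is, for structures that differ from a threshold on sets of one size only. They have linear schemes whose shares are only polynomially longer than the secret, when the secret has doubly exponential length \cite{AA18,ABFNP19}. Combining \cite{ABFNP19} with the protocol of \cite{PSM26} gives non-linear shares of quasi-polynomial size. Applied to a schedule, all of these schemes are paid for again in every period.

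\medskip\noindent
\textbf{Our Contribution.}
We give two answers.

The first concerns individual access structures. For every $\tau$ and $\varepsilon>0$, there is a chain of $\tau+1$ ideal structures for which every scheme has a share of entropy at least $(\tau+1-\varepsilon)H(S)$ (Theorem \ref{thm:factor}). Hence the expectation of \cite{WS14} fails for hybrid schemes, already with one signal.

The second answer is our main result. A schedule has \textit{width} at most $w$ if no coalition waits longer than one that is smaller by more than $w$ members. Chains of thresholds and chains of slices have width $0$. For $\tau\le 2^n-2$, width $o(n)$, a prime $p>2^n$ and a secret in $\F_p^{\ell}$, we construct a linear scheme whose shares have
\[
2^{o(n)}\bigl((\tau+1)\ell+2^{n/2}\bigr)
\]
elements and whose time-signals are as short as the secret (Theorem \ref{thm:main}). For $\ell=1$, the width condition is needed only inside each of $2^{o(n)}$ intervals of time. In particular, $\Gamma_0$ and $\Gamma_\tau$ may be arbitrary (Theorem \ref{thm:epochs}).

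For $p<2^{n+1}$ these bounds are optimal for linear schemes in the worst case, up to the factor $2^{o(n)}$. Suppose moreover that the $\Gamma_t$ are distinct and nonempty and that $(\tau+1)\ell\ge2^{n/2}$. Then the bounds are optimal up to that factor for each individual schedule and among all schemes. The factor is polynomial if the width is constant and $(\tau+1)\ell\ge 2^{(1/2+\varepsilon)n}$ (Corollary \ref{cor:tight}).

We do not prove the additive bound for all schedules. Without any width condition we obtain only $3\sqrt{(\tau+1)2^n}$ for $\ell=1$ (Proposition \ref{prop:naive}).

The proof starts from the fact that a release time has at most $n$ binary digits. All $\tau+1$ access structures are therefore simple functions of $n$ Boolean functions, each of which is needed $\tau+1$ times. Computing many copies of one function cheaply is the subject of amortized branching programs \cite{Pot17}. Cook and Mertz \cite{CM24} obtain polynomial cost per copy with $2^{O(n)}$ copies, by evaluating a low-degree extension along lines. Our Lemma \ref{lem:copies} is a non-commutative counterpart of their method. It stores the $2^n$ values of a function in a differential operator that acts on a space of dimension only about $2^{n/2}$.

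\medskip\noindent
\textbf{Applications.}
A schedule describes an escrow in which the delay depends on who asks. Our construction also shares $\tau+1$ independent secrets under nested access structures of small width (Remark \ref{rem:multi}). We measure sizes only, and we make no claim about running time.

\medskip\noindent
\textbf{Organization of this paper.}
Section \ref{sec:general} gives the model and the multiplicative bound. Section \ref{sec:linear} gives the additive bound. Section \ref{sec:concl} lists what remains open.

\medskip\noindent
\textbf{Notation.}
The participants form the set $[n]=\{1,\dots,n\}$. We identify a subset of $[n]$ with its indicator vector. The value $\ind{\cdot}$ is $1$ if the condition holds and $0$ otherwise. We write $\binom{n}{\le w}=\sum_{j\le w}\binom nj$, and $I_K$ for the $K\times K$ identity matrix. Logarithms are binary.

\section{Timed-Release Secret Sharing Scheme for a Schedule}\label{sec:general}
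This section concerns arbitrary, possibly non-linear, schemes.

\subsection{The Model and Security Definition}
As in \cite{WS14}, there are a trusted initializer $TA$, a dealer $D$, a time-server $TS$ and $n$ participants.

\begin{Definition}[Schedule]
A \textit{schedule with $\tau$ periods} is a map $\rho:2^{[n]}\to\{0,1,\dots,\tau,\infty\}$ with $\rho(\emptyset)=\infty$ and with $\rho(B)\le\rho(A)$ whenever $A\subseteq B$. We put $\Gamma_t=\{A:\rho(A)\le t\}$. The schedule is \textit{strict} if it takes each of the values $0,\dots,\tau$.
\end{Definition}

\begin{Definition}[$\rho$-TR-SS]
A $\rho$-TR-SS has four phases, all over finite spaces.
\begin{enumerate}
\item[a)] \textit{Initialize.} $TA$ draws a key $SK$, independent of the secret, and gives it privately to $D$ and $TS$.
\item[b)] \textit{Share.} From the secret $S$, the key and fresh randomness, $D$ computes shares $U_1,\dots,U_n$ and delivers them privately.
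\item[c)] \textit{Extract.} At time $t\in\{1,\dots,\tau\}$, $TS$ broadcasts a time-signal $TI^{(t)}$, which is a function of $SK$.
\item[d)] \textit{Reconstruct.} From time $\rho(A)$ on, the coalition $A$ recovers $S$ from its shares and the signals sent so far.
\end{enumerate}
\end{Definition}

Write $U_A=(U_i)_{i\in A}$ and $TI^{\le t}=(TI^{(1)},\dots,TI^{(t)})$, and assume $H(S)>0$. Correctness means that $H(S\mid U_A,TI^{\le t})=0$ whenever $\rho(A)\le t$.

\begin{Definition}[Security]
A $\rho$-TR-SS is \textit{secure} if $H(S\mid U_A,TI^{\le t})=H(S)$ for all $A$ and all $t\in\{0,\dots,\tau\}$ with $\rho(A)>t$.
\end{Definition}

\begin{Remark}
If only the signal of the specified time is counted, the $(k_1,k_2,n)$-TR-SS of \cite{WS14} is the case $\tau=1$ with thresholds $k_2$ and $k_1$. Their $(k,n)$-TR-SS has $\Gamma_0=\emptyset$. Their optimal hybrid construction uses public parameters. The bounds of this section also hold with public parameters, since every entropy in the proofs may be conditioned on them.
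\end{Remark}

\subsection{Lower Bounds}
The first theorem is the benchmark for Section \ref{sec:linear}. Part (i) is the chain argument of Csirmaz \cite{Csi97}, with signals in place of participants. Parts (ii) and (iii) are as in \cite{WS14}.

\begin{Theorem}\label{thm:chain}
If $\rho$ is strict, every secure $\rho$-TR-SS satisfies
\[
\text{(i)}\ \sum_{i}H(U_i)\ge(\tau+1)H(S),\qquad
\text{(ii)}\ H(TI^{(t)})\ge H(S)\ \ (1\le t\le\tau),\qquad
\text{(iii)}\ H(SK)\ge\tau H(S).
\]
\end{Theorem}
\textit{Proof.}
Let $U=U_{[n]}$. It determines $S$, because $\rho([n])=0$. For $t\ge1$, take $A$ with $\rho(A)=t$. Then
\[
I(U;TI^{(t)}\mid TI^{\le t-1})\ge I(U_A,S;TI^{(t)}\mid TI^{\le t-1})\ge I(S;TI^{(t)}\mid U_A,TI^{\le t-1})=H(S).
\]
This gives (ii). Summing over $t$ gives $I(U;TI^{\le\tau})\ge\tau H(S)$, which implies (iii). Adding $H(U\mid TI^{\le\tau})\ge H(S\mid TI^{\le\tau})=H(S)$ gives (i). \EP

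Call an access structure \textit{ideal} if it has a scheme in which no share is larger than the secret.

\begin{Theorem}\label{thm:factor}
For all $\tau,m\ge1$ there is a schedule on $(\tau+1)(m+1)+1$ participants such that every $\Gamma_t$ is ideal, while every secure $\rho$-TR-SS satisfies
\[
\max_iH(U_i)\ge\frac{\tau+1}{1+\tau/m}\,H(S).
\]
\end{Theorem}

The proof adapts the estimate for staircases of height one in \cite[Theorem 4.3]{CMP}, so that nothing is charged to the signals. Bounds that allow one participant an unlimited share also appear in \cite{Ports26}.

\smallskip\noindent\textit{Proof.}
There are $\tau+1$ officers $a_0,\dots,a_\tau$ and $N=(\tau+1)m+1$ members. Put $k_t=(t+1)m+1$. A coalition belongs to $\Gamma_t$ if it contains some $a_j$ with $j<t$, or if it contains $a_t$ and at least $k_t$ members. These structures form a chain. Each is ideal over any field with more than $N$ elements: give $s$ to $a_0,\dots,a_{t-1}$, a random $r$ to $a_t$, and $(k_t,N)$-Shamir shares of $s-r$ to the members.

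Measure entropy in units of $H(S)$, and let $\alpha=\max_iH(U_i)$. For an ordering of the members, let $V_1,\dots,V_N$ be their shares in that order. For a random variable $Z$, let $\eta_j(Z)$ be the average of $H(V_j\mid V_1,\dots,V_{j-1},Z)$ over all orderings. This quantity does not increase when $j$ grows or when variables are added to $Z$.

Let $Z_t=(TI^{\le t},U_{a_t})$. The difference $\eta_j(Z_t)-\eta_j(Z_t,S)$ is the average of $I(V_j;S\mid V_1,\dots,V_{j-1},Z_t)$. By correctness and security it equals $\ind{j=k_t}$. Hence
\[
\eta_{k_t-1}(Z_t,S)=\eta_{k_t-1}(Z_t)\ge\eta_{k_t}(Z_t)=1+\eta_{k_t}(Z_t,S).
\]
Let $\beta_t$ be the mean of $\eta_j(TI^{\le t},S)$ over $tm<j\le(t+1)m$. The last of these indices is $k_t-1$, so
\begin{equation}\label{eq:drop}
\beta_t\ge\eta_{k_t-1}(Z_t,S)\ge1+\eta_{k_t}(Z_t,S).
\end{equation}
In particular $\beta_\tau\ge1$.

The numbers $\eta_j(TI^{\le t},S)-\eta_j(Z_t,S)$ are non-negative. By the chain rule, their sum over all $j$ is $I(V_1,\dots,V_N;U_{a_t}\mid TI^{\le t},S)\le\alpha$. For $t<\tau$ this gives
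\[
\eta_{k_t}(Z_t,S)\ge\frac1m\sum_{j=k_t}^{k_t+m-1}\eta_j(Z_t,S)
\ge\frac1m\sum_{j=k_t}^{k_t+m-1}\eta_j(TI^{\le t},S)-\frac\alpha m\ge\beta_{t+1}-\frac\alpha m.
\]
With (\ref{eq:drop}) we obtain $\alpha\ge\beta_0\ge\tau+1-\tau\alpha/m$, which is the claim. \EP

\subsection{Direct Construction}
Suppose that each $\Gamma_t$ has an ordinary perfect scheme for secrets in a common finite field.
\begin{enumerate}
\item[a)] \textit{Initialize.} The key consists of independent uniform elements $r_1,\dots,r_\tau$. Put $r_0=0$.
\item[b)] \textit{Share.} For each $t$ independently, $D$ shares $s+r_t$ with the scheme for $\Gamma_t$.
\item[c)] \textit{Extract.} The signal at time $t$ is $r_t$.
\item[d)] \textit{Reconstruct.} A coalition in $\Gamma_t$ recovers $s+r_t$ and subtracts $r_t$.
\end{enumerate}

\begin{Theorem}
This construction is secure, and its share-size is at most the sum of the $\tau+1$ given share-sizes. Hence, for structures that are ideal over a common field, the factor $\tau+1$ approached in Theorem \ref{thm:factor} is the largest possible.
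\end{Theorem}
\textit{Proof.}
Let $\rho(A)>t$. For $j\le t$, the distribution of $A$'s shares of $s+r_j$ does not depend on the shared value. The values $s+r_j$ with $j>t$ are uniform and independent of $(s,r_1,\dots,r_t)$. So the view of $A$ is independent of $s$. The bound on the size is immediate. \EP

If $\tau=1$ and $\Gamma_0=\emptyset$, only one sharing is needed. For this non-hybrid type, the expectation of \cite{WS14} is therefore true.

\section{Linear Timed-Release Secret Sharing Scheme}\label{sec:linear}
Theorem \ref{thm:factor} has more participants than periods. We now allow exponentially many periods. Throughout this section, $n\ge2$ and $0\le\tau\le2^n-2$, which is the full range for strict schedules. The field is $\F=\F_p$ for a prime $p$.

\subsection{Model and Security Definition}
Security is defined as before.

\begin{Definition}[Linear $\rho$-TR-SS]
A $\rho$-TR-SS is \textit{linear} if the secret is uniform in $\F^\ell$, the key and the dealer's randomness are independent uniform vectors over $\F$, and all shares and signals are computed by linear maps. Its \textit{share-size} is the largest number of field elements in a share. We put $T=(\tau+1)\ell$.
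\end{Definition}

\begin{Definition}[Width]
Let $0\le w\le n$. A schedule has \textit{width at most $w$ on} a set $\mathcal I\subseteq\{0,\dots,\tau,\infty\}$ if
\[
\rho(A),\rho(B)\in\mathcal I\ \text{ and }\ \rho(A)<\rho(B)\quad\Longrightarrow\quad|B|\le|A|+w.
\]
When $\mathcal I$ is not mentioned, it is the whole set. A division into \textit{epochs} is a partition of $\{0,\dots,\tau\}$ into intervals.
\end{Definition}

Even at width $0$, coalitions of equal size may be released in any order.

\subsection{Lower Bounds}
\begin{Theorem}\label{thm:linlower}
For all $n,\tau,\ell,p$ as above, there is a schedule of width $0$ with $\tau$ periods for which every secure linear $\rho$-TR-SS has share-size at least
\[
\max\left\{\frac Tn,\ \frac{2^{n/2}}{(n+1)^{3/2}\sqrt{\log p}}\right\}.
\]
\end{Theorem}
\textit{Proof.}
It suffices to give one schedule for each term. For the first, list the nonempty sets by non-increasing size and give them the times $0,1,\dots,\tau,\tau,\dots,\tau$. This schedule is strict and has width $0$, so Theorem \ref{thm:chain}(i) applies.

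The second term comes from the usual counting argument. For a family $\mathcal F$ of sets of size $\lfloor n/2\rfloor$, give time $0$ to all larger sets, time $\tau$ to the sets in $\mathcal F$, and time $\infty$ to the rest. Suppose that all these schedules have schemes of share-size $\lambda$, padding shares with zeros if necessary.

For one such scheme, consider the executions in which all signals are zero. Record the first coordinate of the secret and all shares. The records form a subspace of $\F^{1+n\lambda}$. By correctness and security, $A\notin\Gamma_\tau$ if and only if some record has a nonzero first coordinate and is zero on the shares of $A$. So the subspace determines $\mathcal F$. There are at most $p^{(1+n\lambda)^2}$ subspaces, and therefore
\[
(n+1)^2\lambda^2\log p\ge(1+n\lambda)^2\log p\ge\binom n{\lfloor n/2\rfloor}\ge\frac{2^n}{n+1}.
\]
This is the second term. \EP

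We call a construction for a class of schedules \textit{optimal} if its share-size is at most $2^{o(n)}(T+2^{n/2})$, each signal has $\ell$ elements, and the key has $\tau\ell$ elements.

\subsection{Construction}
We start with a simple construction that applies to every schedule. Its case $\tau=0$ is used again later.

\medskip
\subsubsection{Naive Construction}
Let $\ell=1$, and split $[n]$ into two parts $\mathcal P_1$ and $\mathcal P_2$. For $\tau=0$ the bound below is that of Nir \cite{Nir26} up to a constant, and we claim no novelty for that case.
\begin{enumerate}
\item[a)] \textit{Initialize.} The key consists of uniform elements $r_{Y,t}$ for $Y\subseteq\mathcal P_2$ and $1\le t\le\tau$. Put $r_{Y,0}=0$.
\item[b)] \textit{Share.} For each $X\subseteq\mathcal P_1$, $D$ gives a uniform element $v_X$ to everyone in $\mathcal P_1\setminus X$. For each $Y\subseteq\mathcal P_2$ and $0\le t\le\tau$, $D$ shares
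\[
m_{Y,t}=s+r_{Y,t}+\sum_{X:\ \rho(X\cup Y)>t}v_X
\]
additively among $Y$. If $Y=\emptyset$, every participant receives this value.
\item[c)] \textit{Extract.} The signal at time $t$ is $(r_{Y,t})_Y$.
\item[d)] \textit{Reconstruct.} Let $\rho(X_0\cup Y)\le t$ with $X_0\subseteq\mathcal P_1$. No $X$ in the sum contains $X_0$. Hence the coalition knows every $v_X$ in the sum, and it obtains $s$ from $m_{Y,t}$.
\end{enumerate}

\begin{Proposition}\label{prop:naive}
For $\ell=1$, every schedule has a secure linear TR-SS of share-size at most $3\sqrt{(\tau+1)2^n}$.
\end{Proposition}
\textit{Proof.}
Let $\rho(X_0\cup Y_0)>t$, where $X_0\subseteq\mathcal P_1$ and $Y_0\subseteq\mathcal P_2$. Add $\delta$ to $s$ and subtract it from $v_{X_0}$, which the coalition does not hold. For $Y\subseteq Y_0$ and $j\le t$, the value $m_{Y,j}$ is unchanged. Any other change of an $m_{Y,j}$ can be absorbed in $r_{Y,j}$ if $j>t$, and otherwise in the additive share of a member of $Y\setminus Y_0$. This is a bijection between the executions for $s$ and for $s+\delta$ that preserves the view.

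A share has at most $2^{|\mathcal P_1|}+(\tau+1)2^{|\mathcal P_2|}$ elements. Take $|\mathcal P_2|=\lfloor\frac12\log(2^n/(\tau+1))\rfloor$. \EP

\subsubsection{Optimal (but Restricted) Construction}
Let $F(A)$ be the diagonal $T\times T$ matrix whose $t$-th block, for $0\le t\le\tau$, is $\ind{\rho(A)\le t}\,I_\ell$. Suppose that we have $T\times\lambda$ matrices $L_i(A)$ and $\lambda\times T$ matrices $R_i(B)$ with
\begin{equation}\label{eq:star}
F(A)\bigl(I_T-F(B)\bigr)=\sum_{i\in A\setminus B}L_i(A)R_i(B)\qquad\text{for all }A,B\subseteq[n].
\end{equation}
This is a matrix-valued form of the rank description of span programs \cite{Gal01}.

For $B\subseteq[n]$ and $k\in\F^T$ with $F(B)k=0$, define $\omega(B,k)=(k;u_1,\dots,u_n)$ by $u_i=\ind{i\notin B}R_i(B)k$. Let $\mathcal C$ be the span of all these vectors. Since $F(\emptyset)=0$, every $k\in\F^T$ is the first component of a vector in $\mathcal C$. By (\ref{eq:star}), every generator, and hence every vector of $\mathcal C$, satisfies
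\begin{equation}\label{eq:rec}
\sum_{i\in A}L_i(A)u_i=F(A)k\qquad\text{for all }A.
\end{equation}
\begin{enumerate}
\item[a)] \textit{Initialize.} The key consists of independent uniform vectors $r_1,\dots,r_\tau\in\F^\ell$. Put $r_0=0$.
\item[b)] \textit{Share.} $D$ forms $k=(s+r_0,\dots,s+r_\tau)$ and picks $(u_1,\dots,u_n)$ uniformly subject to $(k;u_1,\dots,u_n)\in\mathcal C$. Participant $i$ receives $u_i\in\F^\lambda$.
\item[c)] \textit{Extract.} The signal at time $t$ is $r_t$.
\item[d)] \textit{Reconstruct.} If $\rho(A)\le t$, the coalition computes (\ref{eq:rec}), reads $s+r_t$ from block $t$, and subtracts $r_t$.
\end{enumerate}

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $p>2^n$ be prime, let $\rho$ have width at most $w$, and put $h=\min\{\log(2T),n/2\}$. The matrices in (\ref{eq:star}) can be chosen so that the construction is a secure linear $\rho$-TR-SS with signals of $\ell$ elements, a key of $\tau\ell$ elements, and share-size at most
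\begin{align*}
\text{(i)}\quad&n^3\binom n{\le w}2^{C\sqrt h}\bigl(T+2^{n/2}\bigr)&&\text{for all }T,\\
\text{(ii)}\quad&n^{C/\varepsilon}\binom n{\le w}T&&\text{if }0<\varepsilon\le1\text{ and }T\ge2^{(1/2+\varepsilon)n}.
\end{align*}
In particular, the construction is optimal for $w=o(n)$.
\end{Theorem}

We prove the theorem through seven lemmas. The first treats security, and the others produce (\ref{eq:star}).

\begin{Lemma}\label{lem:secure}
If (\ref{eq:star}) holds, the construction is linear and correct. For $\rho(B)>t$, the view of $B$ at time $t$ has the same distribution for every value of the secret.
\end{Lemma}
\textit{Proof.}
The share vector is a fixed linear function of $k$ plus a uniform element of $\{u:(0;u)\in\mathcal C\}$, so the scheme is linear. Correctness is (\ref{eq:rec}).

Given $s$, the vector $(k;u)$ is uniform among the vectors of $\mathcal C$ whose block $0$ equals $s$. For $\delta\in\F^\ell$, let $k_\delta$ have $\delta$ in the blocks $0,\dots,t$ and zero in the others. Then $F(B)k_\delta=0$. Adding $\omega(B,k_\delta)$ maps the vectors for $s$ bijectively to those for $s+\delta$. It changes neither the shares of $B$ nor $r_1,\dots,r_t$. \EP

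We first solve a version of (\ref{eq:star}) in which every coordinate where the two sets differ may be used. For a matrix-valued function $\Phi$ on $\{0,1\}^n$, let $c(\Phi)$ be the least $c$ for which
\begin{equation}\label{eq:cost}
\Phi(z)-\Phi(z')=\sum_{i=1}^n(z_i-z'_i)L_i(z)R_i(z')\qquad\text{for all }z,z',
\end{equation}
where each $L_i(z)$ has $c$ columns. Constant functions have $c=0$.

\begin{Lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] Each of $c(\Phi+\Psi)$, $c(\Phi\Psi)$ and $c(\Phi\oplus\Psi)$ is at most $c(\Phi)+c(\Psi)$.
\item[(b)] If $\Phi$ is affine in $z$ and has at most $W$ columns, then $c(\Phi)\le W$.
\item[(c)] If $\Phi$ has at most $W$ rows and at most $W$ columns and depends on only $n'$ variables, then $c(\Phi)\le W2^{n'/2}$.
\end{enumerate}
\end{Lemma}
\textit{Proof.}
(a) For sums and direct sums, concatenate the factors. For products, first write
\[
\Phi(z)\Psi(z)-\Phi(z')\Psi(z')=\bigl(\Phi(z)-\Phi(z')\bigr)\Psi(z')+\Phi(z)\bigl(\Psi(z)-\Psi(z')\bigr).
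\]

(b) Let $L_i$ be the coefficient of $z_i$, and let $R_i$ be the identity.

(c) Discard the other variables, and put $\Delta_i(u,v)=\Phi(u,1,v)-\Phi(u,0,v)$ for $u\in\{0,1\}^{i-1}$ and $v\in\{0,1\}^{n'-i}$. Changing one variable at a time gives $\Phi(z)-\Phi(z')=\sum_i(z_i-z'_i)\Delta_i(z_{<i},z'_{>i})$. The block matrix $(\Delta_i(u,v))_{u,v}$ has rank at most $W\min\{2^{i-1},2^{n'-i}\}\le W2^{n'/2}$. A rank factorization gives $L_i$ and $R_i$. \EP

The next lemma is a form of the classical fact that iterated commutators extract the symbol of a differential operator. We work with linear operators on $\F[\xi_0,\dots,\xi_m]$, write $\partial_i=\partial/\partial\xi_i$, and use multi-index notation. For $x,y\in\F^{m+1}$, let $V_x$ be multiplication by $\sum_ix_i\xi_i$, and let $\nabla_y=\sum_iy_i\partial_i$.

\begin{Lemma}\label{lem:weyl}
Let $P(x,y)=\sum_{|\mu|=|\nu|=d}a_{\mu\nu}y^\mu x^\nu$ and $G=\sum_{|\mu|=|\nu|=d}a_{\mu\nu}\xi^\mu\partial^\nu$. Then, for all $x,y$,
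\begin{equation}\label{eq:weyl}
\sum_{j,k=0}^d(-1)^{j+k}\binom dj\binom dk\,\nabla_y^{d-k}\,V_x^{j}\,G\,V_x^{d-j}\,\nabla_y^{k}=(d!)^2P(x,y)\cdot\mathrm{id}.
\end{equation}
\end{Lemma}
\textit{Proof.}
Put $\varphi(O)=OV_x-V_xO$ and $\psi(O)=\nabla_yO-O\nabla_y$. Left and right multiplications commute, so the left side of (\ref{eq:weyl}) is $\psi^d(\varphi^d(G))$.

The map $\varphi$ obeys the Leibniz rule, with $\varphi(\xi_i)=0$ and $\varphi(\partial_i)=x_i$. It therefore acts on $\xi^\mu Q(\partial)$ by differentiating the polynomial $Q$ in the direction $x$. The $d$-th such derivative of a form $Q$ of degree $d$ is $d!\,Q(x)$. Hence $\varphi^d(G)$ is multiplication by $d!\sum a_{\mu\nu}x^\nu\xi^\mu$.

Likewise, $\psi$ sends multiplication by $Q(\xi)$ to multiplication by $\nabla_yQ$. Applying it $d$ times gives $(d!)^2P(x,y)$. \EP

\begin{Lemma}\label{lem:copies}
Let $b,m\ge1$ be integers with $d:=m(2^b-1)<p$, and let $J\ge d$. Put
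\[
K=\binom{J+m}m,\qquad W=\binom{J+d+m}m,\qquad n'=\max\{0,n-2bm\}.
\]
Then every $g:\{0,1\}^n\to\F$ satisfies $c(gI_K)\le(d+1)^2(2d+2^{n'/2})W$.
\end{Lemma}
\textit{Proof.}
Divide the variables into $2m$ blocks of at most $b$ variables each, possibly empty, and a remainder $z^*$ of $n'$ variables. Read the blocks as binary numbers $x_1,\dots,x_m,y_1,\dots,y_m$, and put $x_0=y_0=1$. The vectors $x$ and $y$ are affine in $z$. Since $p\ge2^b$, they determine $z$ together with $z^*$.

Fix $z^*$. Interpolate $g$ by a polynomial of degree less than $2^b$ in each of the $2m$ numbers. Homogenizing with $x_0$ and $y_0$ gives a polynomial $P$ as in Lemma \ref{lem:weyl} with $P(x,y)=g(z)$. Its operator $G$ depends on $z^*$ only.

Restrict (\ref{eq:weyl}) to the forms of degree $J$, a space of dimension $K$, and use monomial bases. The right side becomes $(d!)^2g(z)I_K$, and $d!\ne0$ in $\F$. The operator $V_x$ raises the degree by one, $\nabla_y$ lowers it by one, and $G$ preserves it. So in each of the $(d+1)^2$ terms, all intermediate degrees lie between $J-d$ and $J+d$, and all intermediate spaces have dimension at most $W$. Each term is a product of $2d$ matrices affine in $z$ and one matrix depending only on $z^*$. Lemma \ref{lem:rules} gives the bound. \EP

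\begin{Lemma}\label{lem:param}
Let $p>2^n$, and let $h$ be as in Theorem \ref{thm:main}. Every $g:\{0,1\}^n\to\F$ satisfies $c(gI_T)\le2^{O(\sqrt h)}(T+2^{n/2})$. If $0<\varepsilon\le1$ and $T\ge2^{(1/2+\varepsilon)n}$, then $c(gI_T)\le n^{O(1/\varepsilon)}T$. The implied constants are absolute.
\end{Lemma}
\textit{Proof.}
The matrix $gI_T$ is a submatrix of a direct sum of $\lceil T/K\rceil$ copies of $gI_K$. Taking a submatrix is multiplication by constant matrices. Lemmas \ref{lem:rules} and \ref{lem:copies} therefore give
\begin{equation}\label{eq:param}
c(gI_T)\le2(d+1)^3\,\frac WK\,(T+K)\,2^{n'/2},\qquad\text{where}\quad
\frac WK\le\Bigl(1+\frac dJ\Bigr)^m,\quad K\le\Bigl(\frac{\mathrm e(J+m)}m\Bigr)^m.
\end{equation}
Both choices below have $b,m\le\lceil n/2\rceil$, so that $d<2^n<p$.

For the first bound, take $b=m=\lceil\sqrt h\,\rceil$ and $J=d$, noting that $h\ge1$. Then $d+1$ and $W/K$ are $2^{O(\sqrt h)}$. Since $2^h\le2T$, we also have $K\le(\mathrm e2^b)^m\le2^{O(\sqrt h)}T$. Finally $n'\le n-2h$, so $T2^{n'/2}\le T2^{n/2-h}\le\max\{T,2^{n/2}\}$. Insert these estimates in (\ref{eq:param}).

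For the second bound, take
\[
b=\min\bigl\{\lceil n/2\rceil,\ \lceil\varepsilon^{-1}\log(\mathrm en)\rceil\bigr\},\qquad m=\bigl\lceil\lceil n/2\rceil/b\bigr\rceil,\qquad J=md.
\]
Then $n'=0$, $W/K\le\mathrm e$ and $d+1\le n2^b\le n^{O(1/\varepsilon)}$. We have $bm\le n/2+b+1$. Either $m=1$ or $b\ge\varepsilon^{-1}\log(\mathrm en)$, and in both cases $m\log(\mathrm en)\le\varepsilon n+\log(\mathrm en)$. Hence
\[
K\le(\mathrm en2^b)^m\le\mathrm en\,2^{b+1}\,2^{(1/2+\varepsilon)n}\le n^{O(1/\varepsilon)}T,
\]
and (\ref{eq:param}) gives the claim. \EP

We now pass from copies of one function to the $\tau+1$ different access structures. This step uses the fact that they form a chain.

\begin{Lemma}\label{lem:digits}
For every schedule, $c(F)\le2n\max_gc(gI_T)$, where $g$ ranges over the Boolean functions on $\{0,1\}^n$.
\end{Lemma}
\textit{Proof.}
Encode $\infty$ as $\tau+1\le2^n-1$, and write $\rho=\sum_{j=1}^n2^{j-1}g_j$ with Boolean $g_j$. Let $Q_j$ be the constant diagonal matrix whose $t$-th block is $I_\ell$ times the coefficient of $2^{j-1}$ in the binary expansion of $t$. Let $F_j(A)$ be diagonal with $t$-th block $\ind{\rho(A)\bmod2^j\le t\bmod2^j}\,I_\ell$. Then $F_0=I_T$ and $F_n=F$. Comparing the leading digits gives
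\[
F_j=(1-g_j)Q_j+\bigl(I_T-Q_j+g_j(2Q_j-I_T)\bigr)F_{j-1}.
\]
Here the first term covers the case in which the digit of $\rho$ is smaller, and the bracket tests whether the two digits agree. By Lemma \ref{lem:rules}(a), $c(F_j)\le c(F_{j-1})+2c(g_jI_T)$. \EP

It remains to remove the coordinates in $B\setminus A$. This is the only lemma that uses the width. Its second step replaces negations by thresholds, as in \cite{Ber82,ABFNP19}. A loss exponential in the width also occurs in \cite{LV18}.

\begin{Lemma}\label{lem:monotone}
If $p>n$ and $\rho$ has width at most $w$, then (\ref{eq:star}) has a solution with
\[
\lambda\le n(n+1)\binom n{\le w}\bigl(c(F)+T\bigr).
\]
\end{Lemma}
\textit{Proof.}
For a matrix-valued function $N(A,B)$, let $\sep(N)$ be the least common inner dimension in a representation $N(A,B)=\sum_{i\in A\setminus B}L'_i(A)R'_i(B)$. This quantity is subadditive. It does not grow when $N$ is multiplied on the left by a function of $A$ or on the right by a function of $B$. We must bound $\sep(M)$ for $M(A,B)=F(A)(I_T-F(B))$.

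\smallskip\noindent\textit{Step 1: $B$ is smaller than $A$.}
Let $\gamma_i(A)$, $i\in A$, be the Lagrange coefficients for evaluation at $0$ from the nodes $A\subseteq\F$. Let $q_B(X)=\prod_{j\in B}(1-X/j)$, and put
\[
\Lambda(A,B)=\sum_{i\in A\setminus B}\gamma_i(A)q_B(i).
\]
Since $q_B$ vanishes on $B$, we have $\Lambda(A,B)=q_B(0)=1$ whenever $|B|<|A|$. Also $\sep(\Lambda M)\le T$.

\smallskip\noindent\textit{Step 2: equal sizes.}
Take a representation (\ref{eq:cost}) of $F$ with inner dimension $c(F)$, and call its factors $\tilde L_i,\tilde R_i$. Put
\[
N(A,B)=\sum_{i\in A\setminus B}\tilde L_i(A)\tilde R_i(B)-\sum_{j=1}^n\ind{j\notin A}\,\ind{j\in B}\,\Lambda(A,B\setminus\{j\})\,\tilde L_j(A)\tilde R_j(B).
\]
For $j\notin A$ we have $A\setminus(B\setminus\{j\})=A\setminus B$. Expanding $\Lambda$ therefore shows that $\sep(N)\le(n+1)c(F)$. If $|A|=|B|$, Step 1 gives $N(A,B)=F(A)-F(B)$.

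\smallskip\noindent\textit{Step 3: $|B|=|A|+e$ with $0\le e\le w$.}
Put $u=|A\setminus B|$, so that $|B\setminus A|=u+e$. Vandermonde's identity $\binom{u+e}e=\sum_j\binom ej\binom uj$ can be written as
\[
1=\sum_{|Y|=e}\ind{Y\subseteq B\setminus A}-\sum_{1\le|Z|\le e}\binom e{|Z|}\ind{Z\subseteq A\setminus B}.
\]
We have $F(A)^2=F(A)$, and $F(B\setminus Y)(I_T-F(B))=0$ by monotonicity. So, by Step 2, $F(A)N(A,B\setminus Y)(I_T-F(B))=M(A,B)$ for every $Y\subseteq B\setminus A$ of size $e$. On pairs with $|B|=|A|+e$, the function $M$ therefore equals
\[
M_e(A,B):=\sum_{|Y|=e}\ind{Y\subseteq B\setminus A}\,F(A)N(A,B\setminus Y)\bigl(I_T-F(B)\bigr)
-\sum_{1\le|Z|\le e}\binom e{|Z|}\ind{Z\subseteq A\setminus B}\,M(A,B).
\]
Each indicator is a function of $A$ times a function of $B$. When $Y\cap A=\emptyset$, we have $A\setminus(B\setminus Y)=A\setminus B$, so each $Y$-term has $\sep\le(n+1)c(F)$. Each $Z$-term has $\sep\le T$, by assigning it to one fixed $i\in Z$.

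\smallskip\noindent\textit{Step 4: summation.}
If $M(A,B)\ne0$, then $\rho(A)<\rho(B)$, so $A\ne\emptyset$ and $|B|\le|A|+w$. Hence, on all pairs,
\[
M=\sum_{a=1}^n\ind{|A|=a}\Bigl(\ind{|B|<a}\,\Lambda M+\sum_{e=0}^w\ind{|B|=a+e}\,M_e\Bigr).
\]
Each value of $a$ contributes at most
\[
T+(n+1)\binom n{\le w}c(F)+(w+1)\Bigl(\binom n{\le w}-1\Bigr)T\le(n+1)\binom n{\le w}\bigl(c(F)+T\bigr)
\]
to $\sep(M)$. \EP

\noindent\textit{Proof of Theorem \ref{thm:main}:}
Lemmas \ref{lem:param} and \ref{lem:digits} bound $c(F)$. Lemma \ref{lem:monotone} then solves (\ref{eq:star}) with $\lambda$ as in (i) or (ii), and Lemma \ref{lem:secure} gives the scheme. If $w=o(n)$, then $\binom n{\le w}=2^{o(n)}$. \EP

\begin{Remark}\label{rem:multi}
The sharing step accepts any $k\in\F^T$. By (\ref{eq:rec}), a coalition $B$ learns $F(B)k$. Adding the vectors $\omega(B,\cdot)$ shows that the distribution of its shares depends on nothing else. The same share-size therefore suffices for $\tau+1$ independent secrets with access structures $\Gamma_0,\dots,\Gamma_\tau$.
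\end{Remark}

The next theorem admits arbitrary access structures at the boundaries between epochs. With the two epochs $\{0\}$ and $\{1,\dots,\tau\}$, it puts no condition on $\Gamma_0\subseteq\Gamma_\tau$. It only constrains the order in which the coalitions of $\Gamma_\tau\setminus\Gamma_0$ are released.

\begin{Theorem}\label{thm:epochs}
Let $p>2^n$ be prime and $\ell=1$. Suppose that time is divided into $E$ epochs and that $\rho$ has width at most $w$ on each of them. Then there is a secure linear $\rho$-TR-SS with signals of one element, a key of $\tau$ elements, and share-size at most
\[
2^{O(\sqrt n)}\binom n{\le w}\bigl(\tau+E\,2^{n/2}\bigr).
\]
\end{Theorem}
\textit{Proof.}
Write $A\preceq B$ if $A\subseteq B$ or $|B|>|A|+w$. This relation is reflexive and transitive. For an epoch $\mathcal I=\{t_0,\dots,t_1\}$, define
\[
\rho_{\mathcal I}(B)=\min\{\rho(A):A\preceq B,\ \rho(A)\in\mathcal I\},\qquad\min\emptyset=\infty.
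\]
By transitivity, $A\preceq B$ implies $\rho_{\mathcal I}(B)\le\rho_{\mathcal I}(A)$. Also $\rho_{\mathcal I}(\emptyset)=\infty$. So $\rho_{\mathcal I}$ is a schedule of width at most $w$ with values in $\mathcal I\cup\{\infty\}$. The hypothesis shows that $\rho_{\mathcal I}(B)=\rho(B)$ whenever $\rho(B)\in\mathcal I$.

For each epoch independently, write $s=s'+s''$ with $s'$ uniform. Share $s'$ for $\Gamma_{t_1}$ by Proposition \ref{prop:naive} with no periods. Share $s''$ for $\rho_{\mathcal I}$ by Theorem \ref{thm:main}, using only the signals of this epoch. If $t_0\ge1$, its times are renumbered $1,\dots,|\mathcal I|$ for this purpose.

A coalition $A$ with $\rho(A)\le t$ recovers both summands in the epoch containing $\rho(A)$. Now let $\rho(A)>t$, and consider any epoch.
\begin{itemize}
\item If $t_1<\rho(A)$, then $A\notin\Gamma_{t_1}$.
\item If $\rho(A)\in\mathcal I$, then $\rho_{\mathcal I}(A)=\rho(A)>t$.
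\item If $t_0>\rho(A)$, then $\rho_{\mathcal I}(A)\ge t_0>t$.
\end{itemize}
In each case, the distribution of $A$'s view of this epoch depends on at most one summand, and each summand alone is uniform. The epochs are independent given $s$, so the scheme is secure.

An epoch costs $3\cdot2^{n/2}$ plus the bound of Theorem \ref{thm:main}(i) with $T\le|\mathcal I|+1$. Summing over the epochs gives the share-size. \EP

\begin{Corollary}\label{cor:tight}
Let $p$ be a prime with $2^n<p<2^{n+1}$, let $w=o(n)$, and let $1\le E\le2^{o(n)}$. Consider either the schedules of width at most $w$, with any $\ell$, or the schedules of width at most $w$ on each of at most $E$ epochs, with $\ell=1$.
\begin{enumerate}
\item[(a)] The worst-case share-size of secure linear TR-SS with $\tau$ periods in this class is $(T+2^{n/2})2^{\pm o(n)}$.
\item[(b)] If a schedule in this class is strict and $T\ge2^{n/2}$, our shares are within a factor $2^{o(n)}$ of the largest share of every secure scheme for the same schedule and secret, linear or not.
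\item[(c)] If a strict schedule has constant width and $T\ge2^{(1/2+\varepsilon)n}$ for a fixed $\varepsilon>0$, the factor in (b) is polynomial in $n$.
\end{enumerate}
\end{Corollary}
\textit{Proof.}
The upper bounds are Theorems \ref{thm:main} and \ref{thm:epochs}. Both classes contain the schedules of width $0$, so Theorem \ref{thm:linlower} gives (a). For (b) and (c), Theorem \ref{thm:chain}(i) shows that some share has entropy at least $(T/n)\log p$. \EP

\section{Concluding Remarks}\label{sec:concl}
Compared with the best schemes for the given access structures, $\tau$ time-signals can multiply the share-size by almost $\tau+1$. Compared with the worst case of linear secret sharing, they only add $\tau$, up to a factor $2^{o(n)}$, as long as coalitions are released roughly in order of size.

Two questions remain. The first is whether the width condition can be removed for one-element secrets. For unrestricted schedules, our bounds place the linear worst case between $\tau+2^{n/2}$ and $\sqrt{(\tau+1)2^n}$, up to factors $2^{o(n)}$. For long secrets, some condition is necessary in Theorem \ref{thm:main}(ii): there are access structures whose linear schemes need shares $n^{\Omega(\log n)}$ times the secret, at every secret length \cite{BBPT14}. The second question concerns small characteristic. We divide by $d!$ in Lemma \ref{lem:copies}, so our proof does not give schemes that are linear over $\F_2$.

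\end{document}
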